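# Universal Rank Lifting: A Sharp Threshold at 2kd Random Sign Neurons in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A random layer of sign neurons maps a fixed set of $k$ well-separated inputs to linearly independent features once its width is of order $k$. We ask how wide the layer must be to do this for all such sets at once, including sets chosen after seeing the weights. For Gaussian weights, no bias, a fixed separation angle $\theta<\pi/2$ and large $k$, we find a sharp threshold at width $2kd$ when the input dimension satisfies $d\gg k^3$. Width $(2+\varepsilon)k(d+k)$ suffices with high probability for every $d\ge k$. At width $(2-\varepsilon)kd$, with probability $1-O(k^3/d)$, the features of the vertices of some regular simplex sum to zero. The threshold does not depend on $\theta$, and it is twice the width that suffices for tanh neurons on unit inputs. For small $\theta$ and every $d\gtrsim\log k$, we also show that the optimal width is $kd/\theta$ up to logarithmic factors, whether the sign layer is random or designed.

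## 1 INTRODUCTION

A frozen random layer is useful because it can be drawn once and then reused. Drago et al. (2026) isolate a basic requirement on such a layer, called *rank lifting*: it should map $k$ inputs in $\mathbb R^d$ to linearly independent features, so that a linear readout can fit any labels. For sign neurons and inputs separated by an angle $\theta$, Becchetti et al. (2026) show that $O(k/\theta)$ Gaussian neurons are enough.

Both guarantees concern a dataset fixed before the weights are drawn. They do not cover inputs that depend on the weights, such as the outputs of an encoder trained in front of the layer, or points selected by an adversary. We call a layer *universal* if it lifts every separated set of at most $k$ inputs, and we ask how wide it must be.

**Our contributions.** We study bias-free layers of $n$ sign neurons.

- For fixed $\theta<\pi/2$, large $k$ and $d\ge k$, a Gaussian layer is universal with high probability once $n\ge(2+\varepsilon)k(d+k)$. If $d\gg k^3$, it fails with high probability when $n\le(2-\varepsilon)kd$ (Theorem 4.1).
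- For small $\theta$ and all $d\gtrsim\log k$, including $d<k$, the optimal width is $kd/\theta$ up to logarithmic factors. The lower bound holds for every choice of weights (Theorem 4.2).
- We prove two inequalities for conical tessellations. One is a Sperner-type bound on the measure of the regions where a linear relation holds (Lemma 4.4). The other controls the overlap of these regions for two regular simplices in arbitrary relative position (Lemma 4.5).

A heuristic explains the constant. When $n$ is of order $kd$, the neurons cut the input space into about $k^d$ regions, so an adversary has about $k^{kd}$ datasets to choose from. A sum of $k$ independent signs vanishes with probability about $k^{-1/2}$. The product $k^{kd}k^{-n/2}$ crosses one at $n=2kd$. The difficulty is that the signs are not independent: separated inputs may satisfy many linear relations, and the coefficients of a dependency are arbitrary reals.

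## 2 RELATED WORK

Drago et al. (2026) study the tessellation of weight space cut out by the inputs. They observe that a relation among the features cannot hold on two adjacent regions. Becchetti et al. (2026) sharpen this to the estimate

$$\mathbb P\Big(\sum_i u_i\,\mathrm{sign}\langle w,x_i\rangle\neq0\Big)\ge\frac{\theta}{4\pi}\tag{1}$$

for $w\sim\mathcal N(0,\mathrm{Id})$, $u\ne0$ and $\theta$-separated $x_i$. Combining (1) with VC theory gives universality at width $O(kd\,\theta^{-1}\log(2k/\theta))$, as we record in Section 4.1. Theorem 4.1 removes the logarithm and the factor $\theta^{-1}$, and identifies the constant.

For $k=2$, universality asks that the cells of a random tessellation be small, a question studied by Plan and Vershynin (2014). Continuous maps that send any $k$ distinct points to independent vectors are called $k$-regular (see Blagojević et al., 2016). For analytic activations, upper bounds follow by counting dimensions, as in the finite witness theorem of Amir et al. (2023). Dimension counting does not apply to sign neurons, whose relations hold on open sets.

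Our proofs borrow several ideas. The use of antichains for anticoncentration is due to Erdős (1945). Our rescaling of coordinates is a constrained version of the scalings of Barthe (1998) and Forster (2002). Bounding a Fourier integral over a subspace by the Brascamp–Lieb inequality follows Ball (1989). The second moment method is standard for perceptrons (Aubin et al., 2019). Vectors that sum to zero also appear in replica studies of committee machines (Nishiyama and Ohzeki, 2024).

## 3 PRELIMINARIES AND PROBLEM

**Problem Definition.** A matrix $X=[x_1,\dots,x_k]\in\mathbb R^{d\times k}$ is *$\theta$-separated* if its columns are nonzero and all their angles lie in $[\theta,\pi-\theta]$. We set $\mathrm{sign}(0)=1$. A matrix $W\in\mathbb R^{n\times d}$ is *$(k,\theta)$-universal* if $\mathrm{sign}(WX)$ has full column rank for every $\theta$-separated $X$ with at most $k$ columns. We call $W$ *Gaussian* if its entries are independent $\mathcal N(0,1)$ variables.

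We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Probabilities over $w$ refer to $w\sim\mathcal N(0,\mathrm{Id})$. The constants $c,C>0$ may change from line to line. They are absolute in Section 4.1, and elsewhere depend only on $\theta$ and $\varepsilon$.

**Dependencies.** Suppose that $\mathrm{sign}(WX)u=0$ with $u\neq0$. Normalize the columns, drop those with $u_i=0$, and negate those with $u_i<0$. We obtain coefficients $u_i>0$ such that each row $w$ of $W$ admits a sign vector $y$ with

$$y_i\langle w,x_i\rangle\ge0\ \text{ for all }i,\qquad \langle u,y\rangle=0.\tag{2}$$

**Regular families.** A family of vectors, or its Gram matrix $Q$, is *$\vartheta$-regular* if all norms are at most $2$ and every $2\times2$ principal submatrix of $Q$ is $\succeq\vartheta^2\mathrm{Id}$. We use three facts, with constants depending on $\vartheta$.

- **(R1)** If a Gaussian vector has covariance $\succeq\tau^2Q$, its coordinates have densities at most $C/\tau$. Pairs of coordinates have densities at most $C/\tau^2$.
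- **(R2)** At most $C^D$ of the vectors lie within distance $\vartheta/2$ of a $D$-dimensional subspace. Indeed, their projections are $\vartheta/3$ apart and lie in a ball of radius $2$.
- **(R3)** Given $m$ of the vectors, let $\Pi$ project onto the top $D$ eigenvectors of $\sum x_ix_i^T$, and put $\xi_i=x_i-\Pi x_i$. Then $\sum_{i,j}\langle\xi_i,\xi_j\rangle^2\le16m^2/D$, since the remaining eigenvalues are at most $4m/D$ and sum to at most $4m$. By (R2), $|\xi_i|\ge\vartheta/2$ for all but $C^D$ indices.

## 4 UNIVERSAL RANK LIFTING

**Theorem 4.1.** *Fix $\theta\in(0,\pi/2)$ and $\varepsilon\in(0,1)$. Let $k\ge k_0(\theta,\varepsilon)$, and let $W\in\mathbb R^{n\times d}$ be Gaussian.*

*(a) If $d\ge k$ and $n\ge(2+\varepsilon)k(d+k)$, then $W$ is $(k,\theta)$-universal with probability at least $1-e^{-d/4}$.*

*(b) If $n\le(2-\varepsilon)kd$, then $W$ is not $(k,\theta)$-universal with probability at least $1-Ck^3/d$. With this probability, the features of the vertices of some centered regular simplex with $2\lfloor k/2\rfloor$ vertices sum to zero.*

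We first obtain coarser bounds by standard arguments. We then prove each half of the theorem from its key lemmas, whose proofs are in the appendices.

### 4.1 Warm-up: Bounds up to logarithms

**Theorem 4.2.** *Let $k\ge2$, $0<\theta\le\pi/2$ and $\ell=\ln(2k/\theta)$.*

*(a) If $n\ge Ckd\,\ell/\theta$, a Gaussian $W$ is $(k,\theta)$-universal with probability at least $1-e^{-kd}$.*

*(b) If $\theta\le1/10$, $d\ge C\ln k$ and $n\le ckd/(\theta\ell^{3/2})$, no $W\in\mathbb R^{n\times d}$ is $(k,\theta)$-universal.*

*Proof.* (a) Consider the sets of weights appearing in (1), over all $X$ and $u$. By Sauer's lemma, they have at most $M=(2en/d)^{kd}(2en/k)^k$ traces on $2n$ points. By (1) and the $\epsilon$-net theorem (Blumer et al., 1989), the probability that one of them contains no row of $W$ is at most $2M\,2^{-\theta n/(8\pi)}\le e^{-kd}$.

(b) We may assume that the rows are unit vectors. Fix a unit vector $p$ and $e^{cd}$ unit vectors $v\perp p$ with pairwise inner products at most $1/2$. The points $x_v=p+3\theta v$ are $\theta$-separated. Rotate this configuration uniformly at random.

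Call a row $w$ *near* if $\sqrt d\,|\langle w,p\rangle|\le9\theta\sqrt\ell$. This has probability at most $C\theta\sqrt\ell$. Any other row separates $x_v$ from $p$ only if $\sqrt d\,|\langle w,v\rangle|\ge3\sqrt\ell$, which has probability at most $\theta/k$. By Markov's inequality, some rotation has at most $Cn\theta\sqrt\ell$ near rows, and has half of the $x_v$ separated from $p$ by at most $6n\theta/k$ other rows each.

Sum the features of $\lfloor k/2\rfloor$ such points. The sum is determined by how many of them each row separates from $p$. Over the rows that are not near, these counts total at most $3n\theta$. So there are at most $\exp(Cn\theta\ell^{3/2})$ sums, against at least $e^{ckd}$ subsets. Two subsets have equal sums, which gives a dependency. $\square$

### 4.2 Above the threshold

Put $L=\lceil200/\varepsilon\rceil$, $\eta=L^{-2}$ and $\vartheta=\theta/4$. From now on, "regular" means $\vartheta$-regular.

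Weights with unusually few hyperplanes nearby need separate treatment. For $I\subseteq[k]$ and $h>0$, let

$$\varrho_h(w)=\frac{\#\{i\in I:|\langle w,x_i\rangle|\le h\}}{2h|I|},\qquad h_0=k^{-1/4}.$$

We call $w$ *sparse* for $(X,I)$ if $\varrho_{h_0}(w)\le c_0$, where $c_0$ is given by the next lemma.

**Lemma 4.3** (Few rows are sparse)**.** *There is $c_0>0$ such that the following holds for large $k$ and $n\ge kd$. With probability at least $1-e^{-2n/L^2}$, for every regular $X\in\mathbb R^{d\times k}$ and every $I$ with $|I|\ge\sqrt k$, at most $3n/L$ rows of a Gaussian $W$ are sparse.*

By (R2) there is a constant $K$ with the following property. Among any $K$ vectors of a regular family one can choose $2L^2$, each at distance at least $\vartheta/2$ from the span of the previous ones. For $V\ge1$, define the set of *uncertain* indices

$$U(w)=\{i:|\langle w,x_i\rangle|\le V^{-\eta}/k\}.$$

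Let $A_V(X,u)$ be the set of $w$ such that either $|U(w)|\ge K$, or some $y\in\{\pm1\}^k$ with $\langle u,y\rangle=0$ agrees with $\mathrm{sign}(X^Tw)$ outside $U(w)$. This is a thickening of the regions on which the relation holds.

**Lemma 4.4** (Sperner inequality for tessellations)**.** *For every sufficiently large constant $V_0$, the following holds for all large $k$. Let $X$ be regular, $u\in(0,\infty)^k$ and $V\in[V_0,k]$. Assume that $V=V_0$, or that $X$ has at least $kV^{-\eta}$ singular values $\ge V/k$. Then there is $I$ with $|I|\ge\sqrt k$ such that*

$$\mathbb P\big(w\in A_V(X,u)\text{ and }w\text{ is not sparse for }(X,I)\big)\le V^{-1/2+6/L}.\tag{3}$$

Inputs close to a low-dimensional subspace receive a weaker bound in (3). The next proof shows that there are correspondingly fewer of them.

*Proof of Theorem 4.1(a).* Let $k_1$ be a large constant. Theorem 4.2(a) excludes dependencies among at most $k_1$ inputs, except with probability $e^{-d}$. We treat each larger support size separately, call it $k$, and keep only the first $n=\lceil(2+\varepsilon)k(d+k)\rceil$ rows. We may assume the conclusion of Lemma 4.3. We may also assume that these rows have norm at most $2\sqrt d$, which fails with probability at most $e^{-d/2}$ per row.

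Let $(X,u)$ satisfy (2). Only the set $u^\perp\cap\{\pm1\}^k$ matters, and it is determined by fewer than $k$ sign vectors. So we may take $u$ from a fixed list of at most $2^{k^2}$ vectors.

*Step 1) Choice of scale.* Let $\varsigma_i$ be the singular values of $X$. Let $V$ be the largest number $2^jV_0\le k$, $j\geq 0$, for which at least $kV^{-\eta}$ of the $\varsigma_i$ are $\ge2V/k$. If there is none, let $V=V_0$.

By maximality, $\#\{i:k\varsigma_i\ge x\}\le k(x/4)^{-\eta}$ for $4V\le x\le2k$. For $x>2k$ this count is at most $k^3/x^2$, since $\sum\varsigma_i^2=k$. Integrating against $dx/x$ gives $\sum_i\ln_+(k\varsigma_i/4V)\le Ck$, so

$$\prod_i(1+k\varsigma_i)\le(CV)^k,$$

where $C$ does not depend on $V_0$.

*Step 2) Perturbation.* Put $\delta=V^{-2\eta}/k$ and $X'=X+\delta\Xi$, where $\Xi$ has independent $\mathcal N(0,1/d)$ entries. With probability at least $3/4$ we have $\|\Xi\|\le3$. In that case $X'$ is regular, satisfies the hypothesis of Lemma 4.4, and obeys

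$$\det(\mathrm{Id}+\delta^{-2}X'^TX')^{1/2}\le(CV^{1+2\eta})^k.\tag{4}$$

Fix a row $w$ and a vector $y$ as in (2). The coordinates of $X'^Tw$ are independent Gaussians with standard deviation at most $2\delta$. Let $q_i$ be the probability that $i$ is uncertain for $X'$. A standard Gaussian $\nu$ satisfies $\mathbb P(\nu>x+t)\le e^{-t^2/2}\mathbb P(\nu>x)$ for $x,t\ge0$. Hence the probability that $i$ is not uncertain and has sign $-y_i$ is at most $2q_i\exp(-V^{2\eta}/8)$.

If $\sum q_i\le V$, these probabilities have a small sum. Otherwise $|U(w)|\ge K$ with probability at least $1-4/V$. In both cases $\mathbb P_\Xi(w\notin A_V(X',u))\le1/(4L)$, provided that $V_0$ is large.

*Step 3) Volume comparison.* Call a regular $X'$ a *witness at scale $V$* if it satisfies (4) and if, for some $I$ and some listed $u$, the set in (3) obeys that bound and contains at least $(1-4/L)n$ rows. By Step 2, Markov's inequality and Lemmas 4.3 and 4.4, the perturbed matrix is a witness with probability at least $1/2$. Its density is at most $(2\pi\delta^2/d)^{-kd/2}$. So a dependency forces the witnesses to have Lebesgue measure at least $\frac12(2\pi\delta^2/d)^{kd/2}$.

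On the other hand, integrating one column at a time gives

$$\int_{\mathbb R^{d\times k}}\det(\mathrm{Id}+M^TM)^{-(d+k)/2}dM=\prod_{i=1}^k\int_{\mathbb R^d}(1+|x|^2)^{-(d+i)/2}dx\le(C/d)^{kd/2}.$$

Thus the expected measure of the witnesses at scale $V$ is at most

$$(C\delta^2/d)^{kd/2}\,(CV^{1+2\eta})^{k(d+k)}\,2^{k^2+k+n}\,V^{-(1/2-6/L)(1-4/L)n}.$$

Since $k(d+k)\le n/(2+\varepsilon)$, Markov's inequality bounds the probability of a dependency at scale $V$ by $(CV^{-\varepsilon/10})^n$. For large $V_0$, the sum over scales is at most $e^{-n}$. Summing over support sizes concludes the proof. $\square$

### 4.3 Below the threshold

Let $k$ be even, $E=\mathbf 1^\perp\subset\mathbb R^k$ and $m=k-1$. For a standard Gaussian vector $g$ in $E$, put

$$F(g)=\sum_i\mathrm{sign}(g_i),\qquad p=\mathbb P(F=0),\qquad f=p^{-1}\mathbb 1[F=0].$$

For a contraction $R$ on $E$, let $g,g'$ be standard Gaussian vectors in $E$, jointly Gaussian with cross-covariance $R$. Set $\Gamma(R)=\mathbb E f(g)f(g')$.

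**Lemma 4.5** (Overlap of two simplices)**.** *For every $\varepsilon\in(0,1)$, all large even $k$ and every contraction $R$,*

$$\Gamma(R)\le\det(\mathrm{Id}-R^TR)^{-(1+\varepsilon)/(4m)}.\tag{5}$$

*Moreover, $\Gamma(R)\le1+C\|R\|^4$ when $\|R\|\le1/2$.*

*Proof of Theorem 4.1(b).* We may assume that $k$ is even and that $d\ge Ck^3$. Let $O:E\to\mathbb R^d$ be a uniformly random linear isometry. The points $x_i=O(e_i-\mathbf 1/k)$ form a centered regular simplex, which is $\theta$-separated for large $k$. With $w_1,\dots,w_n$ the rows of $W$, define

$$Z=\mathbb E_O\prod_{j=1}^nf(O^Tw_j).$$

If $Z>0$, the features of some such simplex sum to zero. We have $\mathbb EZ=1$ and $\mathbb EZ^2=\mathbb E\,\Gamma(R)^n$, where $R=O^TO'$ and $O'$ is an independent copy of $O$.

A net argument gives $\mathbb P(\|R\|\ge s)\le e^{-cds^2}$ for $s\ge C\sqrt{k/d}$. Let $c_1$ be a small constant. On the event $\|R\|^2\le c_1/k$ we have

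$$\Gamma(R)^n\le e^{Cn\|R\|^4},\qquad Cn\|R\|^4\le cd\|R\|^2/2.$$

Integrating the tail bound, this event contributes at most $1+Cnk^2/d^2\le1+Ck^3/d$.

On its complement, (5) with $\varepsilon/10$ gives $\Gamma(R)^n\le\mathcal D^{-(1-\varepsilon/3)d/2}$, where $\mathcal D=\det(\mathrm{Id}-R^TR)$. The variable $\mathcal D$ has Wilks' distribution: it is a product of independent $\mathrm{Beta}(\frac{d-m-i+1}2,\frac m2)$ variables, $1\le i\le m$. Hence $\mathbb E\,\mathcal D^{-(1-\varepsilon/6)d/2}\le e^{Ck^2}$. By Hölder's inequality, the complement contributes at most $e^{Ck^2-cd/k}\le k^3/d$.

Therefore $\mathbb P(Z=0)\le\mathrm{Var}\,Z\le Ck^3/d$. $\square$

## 5 DISCUSSION AND OUTLOOK

Drago et al. (2026) suggest that the sign is a worst case among activations. For universal rank lifting, this can be quantified against tanh. Pairs $(X,u)$ with unit columns and $|u|=1$ form a set of dimension $kd-1$. For separated $X$, the analytic function $w\mapsto\sum u_i\tanh\langle w,x_i\rangle$ is not identically zero, by (1) and scaling. By the finite witness theorem (Amir et al., 2023), $kd$ Gaussian weights then almost surely include a non-zero of every such function. So $kd$ tanh neurons are universal on unit inputs. Under the assumptions of Theorem 4.1 with $d\gg k^3$, Gaussian sign layers need twice as many.

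Three questions remain open. We do not know whether the constant $2$ persists for $d<k$, where we only have Theorem 4.2. We do not know whether a designed sign layer can improve the constant. Finally, Theorem 4.1(b) is not constructive, and it is unclear up to which width a dependent dataset can be found efficiently. Our constant $k_0$ is large, and we have not tried to optimize it.

**References**

Amir, T., Gortler, S. J., Avni, I., Ravina, R., and Dym, N. (2023). Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*.

Aubin, B., Perkins, W., and Zdeborová, L. (2019). Storage capacity in symmetric binary perceptrons. *J. Phys. A*, 52.

Ball, K. (1989). Volumes of sections of cubes and related problems. *Lecture Notes in Math.*, 1376.

Barthe, F. (1998). On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*, 134.

Becchetti, L., Russo, M., and Skorupinski, R. (2026). Dimension-free rank lifting from random hyperplane arrangements. arXiv:2609.39855.

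Blagojević, P., Lück, W., and Ziegler, G. M. (2016). On highly regular embeddings. *Trans. Amer. Math. Soc.*, 368.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 36.

Carlen, E. A. (1991). Some integral identities and inequalities for entire functions and their application to the coherent state transform. *J. Funct. Anal.*, 97.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields*, 143.

Chen, W.-K., Dafnis, N., and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.*, 280.

Drago, A., Bucarelli, M. S., Caso, F., Michetti, M., Siciliano, F., Silvestri, F., and Becchetti, L. (2026). Rank lifting and random non-linear maps. *AISTATS*.

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, 51.

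Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.*, 65.

Frank, R. L., Nicola, F., and Tilli, P. (2023). The generalized Wehrl entropy bound in quantitative form. arXiv:2307.14089.

Nishiyama, S. and Ohzeki, M. (2024). Solution space and storage capacity of fully connected two-layer neural networks with generic activation functions. arXiv:2404.13404.

Plan, Y. and Vershynin, R. (2014). Dimension reduction by random hyperplane tessellations. *Discrete Comput. Geom.*, 51.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12.

## A PROOFS OF LEMMAS 4.3 AND 4.4

### A.1 Density of nearby hyperplanes

*Proof of Lemma 4.3.* Fix $X$ and $I$. We first show that $\mathbb P(\varrho_{h_0}\le2c_0)\le1/L$. Apply (R3) to the vectors indexed by $I$, with a large constant $D$. Put $\chi_i=\mathbb 1[|\langle w,x_i\rangle|\le h_0]/(2h_0)$. Let $\varrho'\le\varrho_{h_0}$ be the sum of $\chi_i/|I|$ over the indices with $|\xi_i|\ge\vartheta/2$.

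With probability at least $1-1/(2L)$, the average of $\langle\Pi w,x_i\rangle^2$ over $I$ is at most $8L$. On this event $\mathbb E[\varrho'\mid\Pi w]\ge4c_0$ for large $k$, with $c_0>0$ independent of $D$.

Pairs with $|\langle\xi_i,\xi_j\rangle|\le D^{-1/4}$ have $\mathrm{Cov}(\chi_i,\chi_j\mid\Pi w)\le CD^{-1/4}$. The other pairs form a fraction at most $16D^{-1/2}$, and satisfy $\mathbb E\chi_i\chi_j\le C$ for $i\ne j$ by (R1). The diagonal contributes at most $C/(|I|h_0)$. Hence

$$\mathbb E\,\mathrm{Var}(\varrho'\mid\Pi w)\le CD^{-1/4}+Ck^{-1/4},$$

and Chebyshev's inequality gives the claim.

Now let $\varphi$ equal $1$ on $[0,c_0]$ and $0$ on $[2c_0,\infty)$, and be linear in between. The function $2h_0\varrho_{h_0}$ is a convex combination of indicators of slabs, a class of VC dimension $O(d)$. By symmetrization and contraction,

$$\mathbb E\sup_{X,I}\Big(\frac1n\sum_j\varphi(\varrho_{h_0}(w_j))-\mathbb E\varphi(\varrho_{h_0})\Big)\le\frac{C}{h_0}\sqrt{\frac dn}\le Ck^{-1/4}\le\frac1L.$$

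McDiarmid's inequality concludes the proof. $\square$

### A.2 Shifting the thresholds

Throughout the rest of this appendix, $V$ is large and

$$\beta=V^{-\eta}/4,\qquad b=V^{-1-\eta}.$$

The *pattern* of a vector records the position of each coordinate relative to $-b$, $0$ and $b$. The next lemma shows that certain shifts barely change the law of the pattern, even when they leave the support of the Gaussian. We imitate the shift by a drift inside the support, and correct the resulting errors at finer and finer scales.

**Lemma A.1.** *Let $z$ be a Gaussian vector with arbitrary mean and $N\le V^2$ coordinates. Let its covariance $G$ be a principal submatrix of a $\vartheta/2$-regular matrix. Assume that there are $P$ and $S=\mathrm{diag}(s_i)$ with*

$$G\succeq\tfrac14SPS,\quad 0\preceq P\preceq\mathrm{Id},\quad V^{-4}\le s_i\le1,\quad P_{ii}\ge\beta\text{ whenever }s_i>V^{-4}.\tag{6}$$

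*If the vector $e$ is supported on $\{i:s_i=1\}$, the total variation distance between the patterns of $z$ and $z-e$ is at most*

$$CV^{4/L}|e|\big(1+\sqrt{N/V}\big)+C/V.$$

*Proof.* Put $\tau_l=V^{-l/L}$ for $0\le l\le L$. Write $z$ as its mean $z^0$ plus $L+1$ independent centered Gaussian increments. Choose them so that the partial sums $z^l$ satisfy $z-z^l\sim\mathcal N(0,\tau_l^2G)$. Let $\mathcal F_l$ be generated by $z^0,\dots,z^l$.

Fix a bounded function $\psi$, supported in $[-2,2]$ and equal to $1$ on $[-1,1]$, whose moments of order below $4L+2$ vanish. Starting from $a^0=e$ and $J_0=\{i:s_i>V^{-4}\}$, define for $1\le l\le L$

$$\psi^l_j=\psi\Big(\frac{z^l_j}{V^\eta\tau_l}\Big),\qquad c^l_j=\begin{cases}a^{l-1}_j\psi^l_j/P_{jj}&j\in J_{l-1},\\0&\text{otherwise,}\end{cases}$$

$$a^l=a^{l-1}-Pc^l,\qquad J_l=\{i\in J_{l-1}:|z_i^l|\le V^\eta\tau_l\}.$$

*Step 1) The error decays.* Let $\mathcal E_l=\mathbb E\sum_{i\in J_l}(a^l_i)^2$ and $\lambda=V^{\eta-1/L}$. For $i\in J_l$ we have $\psi^l_i=1$, so $a^l_i=-\sum_{j\ne i}P_{ij}c^l_j$.

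Fix $i$, and condition on $\mathcal F_{l-1}$. Then $z^l$ has covariance $\succeq\frac12\tau_{l-1}^2G$. Consider the matrix

$$M_{jj'}=\mathbb E\big[\mathbb 1[i\in J_l]\,\psi^l_j\psi^l_{j'}\mid\mathcal F_{l-1}\big],\qquad j,j'\ne i.$$

By (R1), its entries are at most $C\lambda^2$ in absolute value. By (R2), for each $j$ and all but $C$ indices $j'$, the variable $z^l_{j'}$ still has standard deviation at least $c\tau_{l-1}$ given $z^l_i$ and $z^l_j$. For these $j'$, Taylor expansion of the conditional density and the vanishing moments give $|M_{jj'}|\le C\lambda^{4L+2}\le C\lambda^2/N$. Thus $\|M\|\le C\lambda^2$.

Summing over $i$ and using $\sum_iP_{ij}^2\le1$ yields $\mathcal E_l\le C\lambda^2\beta^{-2}\mathcal E_{l-1}$. Therefore

$$\mathcal E_l\le CV^{4/L}\tau_l^2|e|^2,\qquad \mathcal E_{l-1}+\mathbb E|c^l|^2\le CV^{7/L}\tau_l^2|e|^2.\tag{7}$$

*Step 2) The drift is cheap.* Let

$$\tilde z=z-Sa^L=z-e+\sum_lSPc^l.$$

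The vector $SPc^l$ is $\mathcal F_l$-measurable. We view it as a drift added to the next increment, whose covariance is $\succeq\frac18\tau_l^2SPS$. By the chain rule, the relative entropy of $\tilde z$ with respect to $z-e$ is at most $4\sum_l\mathbb E|c^l|^2/\tau_l^2$. By (7) and Pinsker's inequality, their total variation distance is at most $CV^{4/L}|e|$.

*Step 3) The patterns of $z$ and $\tilde z$ agree.* We may assume $V^{4/L}|e|\le1$. By (7), Markov's inequality and Gaussian tails, the following hold for all $l\ge1$, except with probability $CV^{4/L}|e|+1/V$:

$$\sum_{i\in J_{l-1}}(a_i^{l-1})^2\le\tau_l^2,\qquad|c^l|\le\tau_l,\qquad\|z-z^l\|_\infty\le V^\eta\tau_l/2.$$

On this event there are three kinds of coordinates.

- If $i\in J_{l-1}\setminus J_l$, then $|z_i|\ge V^\eta\tau_l/2$ and $|z_i-\tilde z_i|\le(L+1)\tau_l$. Since $b\le\tau_l$, the patterns agree at $i$.
- If $i\notin J_0$, then $|z_i-\tilde z_i|\le LV^{-4}$. Given $\mathcal F_L$, the density of $z_i$ is at most $CV$. These coordinates cause a disagreement with total probability at most $C/V$.
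- If $i\in J_L$, the conditional probability of a disagreement is at most $CV|a^L_i|$. Since $\mathbb E|J_L|\le CNV^{\eta-1}$, the total is at most $CV(\mathcal E_L\,\mathbb E|J_L|)^{1/2}\le CV^{4/L}|e|\sqrt{N/V}$. $\square$

### A.3 The Sperner inequality

*Proof of Lemma 4.4.* Put $Q=X^TX$, $\sigma=V/k$ and $z=X^Tw/\sigma$. Then $U(w)=\{i:|z_i|\le b\}$.

*Step 1) Rescaling.* Suppose first that $V>V_0$. For $s\in[V^{-4},1]^k$, let $M=\sigma^{-2}S^{-1}QS^{-1}$ and $P=M(\mathrm{Id}+M)^{-1}$. Choose $s$ to minimize

$$\tfrac12\ln\det(\mathrm{Id}+M)+\beta\sum_i\ln s_i.$$

The derivative with respect to $\ln s_i$ is $\beta-P_{ii}$. Hence $P_{ii}\ge\beta$ if $s_i>V^{-4}$, and $P_{ii}\le\beta$ if $s_i<1$. The eigenvalues of $M$ dominate those of $Q/\sigma^2$, so $\mathrm{tr}\,P\ge kV^{-\eta}/2=2\beta k$. Thus $I=\{i:s_i=1\}$ has size at least $\beta k\ge\sqrt k$. Set $G=(Q+SPS)/4$. Since $P\preceq M$, we have $\sigma^2G\preceq Q/2$.

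If $V=V_0$, we instead take $I=[k]$, $S=\mathrm{Id}$, $P=\beta\,\mathrm{Id}$ and $G=Q/4$.

*Step 2) Localization.* Write $z=\mu+z^\circ$ with independent centered Gaussian vectors, where $z^\circ$ has covariance $G$. Then $\mathrm{Cov}(\mu)\succeq Q/(2\sigma^2)$. Let $J=\{i:|\mu_i|\le V^\eta\}$, so that $\mathbb E|J|\le CV^{1+\eta}$ by (R1). Except with probability $CV^{\eta-1}$, we have $|J|\le V^2$, and every $i\notin J$ satisfies $|z_i|>1$ and $\mathrm{sign}\,z_i=\mathrm{sign}\,\mu_i$. For the last claim, the expected number of violations is at most $Ck\sigma\exp(-cV^{2\eta})$.

If $V>V_0$, the restrictions of $G,S,P$ to $J$ satisfy (6). If $V=V_0$, we use (R3) and (R1) to get

$$\mathbb E\sum_{i\ne j\in J}\langle\xi_i,\xi_j\rangle^2\le\frac{CV^{2+2\eta}}D,\qquad\mathbb P(\exists i\in J:|\xi_i|<\vartheta/2)\le\frac{C^DV^{1+\eta}}k.$$

Take $D$ large in terms of $V_0$, and then $k$ large. Except with probability $1/V$, the restriction of $Q$ to $J$ is then $\succeq(\vartheta^2/8)\mathrm{Id}\succeq\beta\,\mathrm{Id}$. So (6) holds in this case too.

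*Step 3) Some hyperplane is very close.* Put $a=V^{-1+4\eta}$. We claim that, except with probability $CV^{-1/2}$, either $w$ is sparse or

$$z_i\in(-a,-b)\quad\text{for some }i\in I\cap J.\tag{8}$$

Let $h_1=V^{3/4}/k\le h_0$. The joint density of two coordinates of $X^Tw$ varies by at most $Ch_0^2$ on $[-h_0,h_0]^2$. Expanding the square gives

$$\mathbb E(\varrho_{h_0}-\varrho_{h_1})^2\le\frac C{|I|h_1}+Ch_0^2\le CV^{-1/2}.$$

So, up to an event of probability $CV^{-1/2}$, a non-sparse $w$ satisfies

$$N_1:=\#\{i\in I\cap J:|z_i|\le V^{-1/4}\}\ge c_0\beta V^{3/4}.$$

Given $\mu$, split off from $(z_i)_{i\in I\cap J}$ an independent centered component whose covariance is the restriction of $P/4$. Condition on the rest. The variances now lie in $[\beta/4,1/4]$, and the correlation matrix is $\preceq\beta^{-1}\mathrm{Id}$. For such a vector and $f_i\ge0$, the Gaussian Hölder inequality (Chen et al., 2015) states that

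$$\mathbb E\prod_i f_i(z_i)^\beta\le\prod_i(\mathbb Ef_i(z_i))^\beta.$$

Take $f_i(x)=\mathbb 1[x\notin(-a,-b)]\exp(t\,\mathbb 1[|x|\le V^{-1/4}])$ with $t=aV^{1/4}/16$. If the conditional mean of $z_i$ is at most $V^\eta$ in absolute value, its density varies by a factor at most $2$ on $[-V^{-1/4},V^{-1/4}]$, and so $\mathbb Ef_i\le1$. Otherwise $\mathbb Ef_i\le1+\exp(-V^{2\eta})$. Hence the probability that (8) fails while $N_1\ge c_0\beta V^{3/4}$ is at most $2\exp(-c_0t\beta^2V^{3/4})\le2\exp(-cV^{2\eta})$. This proves the claim.

*Step 4) Monotonicity.* By the definition of $K$ and a union bound over tuples,

$$\mathbb P(|U(w)|\ge K)\le(CV^{-\eta})^{2L^2}\le1/V.$$

Fix $\mu$. For $\omega\in\{\pm1\}^K$ and $x\in\mathbb R^J$, define

$$H_\omega(x)=\sum_{i\notin J}u_i\,\mathrm{sign}\,\mu_i+\sum_{i\in J}u_iy_i(x).$$

Here $y_i(x)=\mathrm{sign}\,x_i$, except that the first (at most $K$) indices $i\in J\setminus I$ with $|x_i|\le b$ receive the signs $\omega_1,\omega_2,\dots$. The function $H_\omega$ depends only on the pattern of $x$, and is nondecreasing in the coordinates in $I$.

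Let $\mathbf 1_I$ be the indicator vector of $I\cap J$, and view $z$ as a vector in $\mathbb R^J$. Suppose that $w\in A_V(X,u)$ is not sparse and that none of the exceptional events above occurs. By (8), some $\omega$ satisfies

$$H_\omega(z-b\mathbf 1_I)\le0<H_\omega(z+a\mathbf 1_I).$$

By monotonicity, the probability of this event given $\mu$ equals

$$\mathbb P(H_\omega(z+a\mathbf 1_I)>0\mid\mu)-\mathbb P(H_\omega(z-b\mathbf 1_I)>0\mid\mu).$$

Lemma A.1, with $|e|\le2a\sqrt{|J|}$, bounds this difference. Averaging over $\mu$ gives

$$CV^{4/L}a\,\mathbb E\big(\sqrt{|J|}+|J|V^{-1/2}\big)+C/V\le CV^{-1/2+5/L}.$$

Summing over the $2^K$ choices of $\omega$ and adding the exceptional probabilities proves (3) for large $V_0$. $\square$

## B PROOF OF LEMMA 4.5

We use the notation of Section 4.3, and write $\langle h,h'\rangle_R=\mathbb E\,h(g)\overline{h'(g')}$. If $h_j\in E^{\otimes j}$ are the Hermite coefficients of $h$, then

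$$\langle h,h\rangle_R=\sum_j\langle h_j,R^{\otimes j}h_j\rangle.\tag{9}$$

For $R\succeq0$ this form is positive semidefinite and increasing in $R$. Polar decomposition and the Cauchy–Schwarz inequality give $\Gamma(R)^2\le\Gamma(\sqrt{R^TR})\,\Gamma(\sqrt{RR^T})$. So we may assume $R\succeq0$, with eigenvalues $r_i<1$. The goal (5) becomes

$$\ln\Gamma(R)\le\frac{1+\varepsilon}4\Lambda,\qquad\Lambda=\frac1m\sum_i\ln\frac1{1-r_i^2}.$$

### B.1 Symmetry

Coordinate permutations act irreducibly on $E$, so every invariant symmetric operator on $E$ is scalar. In particular $f_2$, which is proportional to $\mathbb Ef(g)(gg^T-\mathrm{Id})$, is scalar. Its trace vanishes because $f(g)$ is independent of $|g|$. As $f$ is even, we get $f_1=f_2=f_3=0$.

Let $\rho_R$ be the correlation of $F(g)$ and $F(g')$. Write $\frac2\pi\arcsin r=\sum_{j\text{ odd}}\alpha_jr^j$. For $R=r\,\mathrm{Id}$, Grothendieck's identity gives

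$$\mathbb EF(g)F(g')=k\sum_{j\text{ odd}}\alpha_j(1-m^{1-j})r^j.$$

Thus $v=\mathrm{Var}\,F$ is of order $k$, and $\rho_{r\mathrm{Id}}\le r^3$. The factors $1-m^{1-j}$ increase with $j$, so also $\rho_{r\mathrm{Id}}\le\frac2\pi\arcsin r$. Since $\cos(\pi x/2)\le1-x^2$ on $[0,1]$, it follows that $1-\rho_{r\mathrm{Id}}^2\ge\sqrt{1-r^2}$.

By the AM–GM inequality, $R^{\otimes j}$ is dominated by the average of the $j$ operators that apply $R^j$ to one tensor factor. By invariance, each of these has expectation $\|F_j\|^2\,\mathrm{tr}(R^j)/m$ on $F_j$. Hence $0\le\rho_R\le\frac1m\sum_i\rho_{r_i\mathrm{Id}}$. Convexity of $-\ln(1-x^2)$ now yields

$$\rho_R\le\frac{\mathrm{tr}\,R^3}m,\qquad-\frac12\ln(1-\rho_R^2)\le\frac\Lambda4.\tag{10}$$

### B.2 Fourier estimates

Put $\Phi_t=e^{\mathrm itF}$. As $F$ takes even values, $\mathbb 1[F=0]=\frac1\pi\int_{-\pi/2}^{\pi/2}\Phi_t\,dt$.

**Lemma B.1** (Decay)**.** *For each $\gamma\in(0,1)$ there is $C_\gamma$ with the following property. If at least $\gamma m$ eigenvalues of $\mathrm{Id}-R$ are $\ge\delta^2$, then*

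$$\langle\Phi_t,\Phi_t\rangle_R\le Ck^{-4}\qquad\text{for }\ t_*:=C_\gamma\sqrt{\frac{\ln k}{\delta k}}\le|t|\le\frac\pi2.$$

*Proof. Step 1) Product functions.* Let $x\sim\mathcal N(0,1)$ and $\mathbb E|\phi(x)|^2=1$. Define the Bargmann transform $B\phi(\zeta)=\mathbb E\phi(x)e^{\zeta x-\zeta^2/2}$, and put

$$\mathcal Q_\phi(\zeta)=|B\phi(\zeta)|^2e^{-|\zeta|^2},\qquad\omega_\phi(s)=\Big(\frac1{\pi s}\int_{\mathbb C}\mathcal Q_\phi^{1/s}\Big)^s\quad(0<s\le1),$$

with $\omega_\phi(0)=\sup\mathcal Q_\phi$. We use two known facts. First, $\omega_\phi$ is nondecreasing and $\omega_\phi(1)=1$ (Carlen, 1991). Second, for each $s\in(0,1)$ there is $c_s>0$ with $\omega_\phi(s)\le1-c_s(1-\sup\mathcal Q_\phi)$. This is the stability theorem of Frank et al. (2023), for pure states and the convex function $q\mapsto q^{1/s}$.

Let $\Pi$ be the orthogonal projection onto a subspace $\mathcal V\subseteq\mathbb R^k$, and let $x$ now be standard Gaussian in $\mathbb R^k$. The Bargmann transform is an isometry, and it turns conditioning on $\Pi x$ into restriction to the complexification $\mathcal V_{\mathbb C}$. Therefore

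$$\mathbb E\Big|\mathbb E\Big[\prod_i\phi_i(x_i)\,\Big|\,\Pi x\Big]\Big|^2=\pi^{-\dim\mathcal V}\int_{\mathcal V_{\mathbb C}}\prod_i\mathcal Q_{\phi_i}(\zeta_i)\,d\zeta\le\prod_i\omega_{\phi_i}(\Pi_{ii}).\tag{11}$$

The last step is the geometric Brascamp–Lieb inequality (Ball, 1989; Barthe, 1998). It states that $\int\prod h_i(P_i\zeta)^{s_i}\le\prod(\int h_i)^{s_i}$ whenever the orthogonal projections $P_i$ satisfy $\sum s_iP_i=\mathrm{Id}$. We apply it to the complex lines through $\Pi e_i$, with $s_i=\Pi_{ii}$ and $h_i(\zeta)=\mathcal Q_{\phi_i}(\sqrt{s_i}\,\zeta)^{1/s_i}$.

*Step 2) A gap for sign phases.* Let $\phi(x)=\exp(\mathrm it\,\mathrm{sign}(\mu+x))$ with $|\mu|\le1$. The quantity $1-\sup\mathcal Q_\phi$ is the infimum of $\|\phi-h\|_{L^2}^2$ over functions $h(x)=\lambda e^{\zeta x}$ with $\|h\|_{L^2}\le1$.

Take standard Gaussian pairs $(x_1,x_2)$ and $(x_3,x_4)$ that have a common sum and are independent given that sum. Then $h(x_1)h(x_2)=h(x_3)h(x_4)$, so

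$$\|\phi(x_1)\phi(x_2)-\phi(x_3)\phi(x_4)\|_{L^2}\le4\|\phi-h\|_{L^2}.$$

With probability bounded below, exactly one of the four numbers $\mu+x_i$ is negative. So the left side is at least $c|t|$, and $1-\sup\mathcal Q_\phi\ge ct^2$.

*Step 3) Application.* By monotonicity we may assume that $R=\mathrm{Id}-\delta^2P$, where $P$ is a projection of rank at least $\gamma m$. View $P$ as a projection on $\mathbb R^k$. At least $\gamma k/4$ of its diagonal entries are $\ge\gamma/4$. Extend $F$ to $\mathbb R^k$ by the same formula, and put

$$\Psi(\nu)=\mathbb E\,\Phi_t(g+\nu\mathbf 1/\sqrt k)\,\overline{\Phi_t(g'+\nu\mathbf 1/\sqrt k)}\ge0.$$

For $\nu\sim\mathcal N(0,1)$, the two arguments are standard Gaussian in $\mathbb R^k$. They are distributed as two conditionally independent copies of $\sqrt{1-\delta^2}\,y+\delta x$ given $y$ and $(\mathrm{Id}-P)x$, where $x,y$ are independent standard Gaussian vectors.

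Apply (11) given $y$. Each index has $|y_i|\le\delta$ independently with probability at least $\delta/3$, and Step 2 applies to these indices. Hence

$$\mathbb E\Psi(\nu)\le(1-c_\gamma\delta t^2)^{\gamma k/4}\le k^{-9}\qquad\text{for }|t|\ge t_*.$$

A union bound over sign changes gives $|\Psi(\nu)-\Psi(0)|\le C\sqrt k\,|\nu|$. Restricting the expectation to $|\nu|\le k^{-5}$ yields $\Psi(0)\le Ck^{-4}$. $\square$

**Lemma B.2** (Local limit)**.** *Fix $A>0$, and let $k$ be large. Then $p$ is of order $k^{-1/2}$. If at least half of the eigenvalues of $\mathrm{Id}-R$ are $\ge(\ln k)^{-3A}$, then*

$$\Gamma(R)\le(1+Ck^{-1/15})(1-\rho_R^2)^{-1/2}.$$

*Proof.* Let $H=tF(g)-t'F(g')$, and take $t_*$ from Lemma B.1. Here $kt_*^2$ is at most a power of $\ln k$. If $(t,t')\in[-\pi/2,\pi/2]^2$ lies outside $[-t_*,t_*]^2$, Lemma B.1 and the Cauchy–Schwarz inequality give $|\mathbb Ee^{\mathrm iH}|\le Ck^{-2}$.

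Inside the smaller square, replace the sign by an odd smoothing at scale $h=k^{-1/7}$, and call the result $\tilde H$. The correlation matrix of $(g,g')$ has bounded norm, and so do its Hadamard powers. The Hermite expansion then gives $\mathbb E(H-\tilde H)^2\le Ckt_*^2h$.

As a function of a standard Gaussian vector, $\tilde H$ has gradient at most $a_1=Ct_*\sqrt k/h$ and Hessian norm at most $a_2=Ct_*/h^2$. The second order Poincaré inequality (Chatterjee, 2009) provides $\Theta$ with $\mathbb E\tilde H\varphi(\tilde H)=\mathbb E\Theta\varphi'(\tilde H)$ for smooth $\varphi$, and $\mathrm{Var}\,\Theta\le Ca_1^2a_2^2$. Taking $\varphi(x)=e^{\mathrm isx}$ and integrating over $s\in[0,1]$, we get

$$|\mathbb Ee^{\mathrm iH}-e^{-\mathrm{Var}H/2}|\le Ca_1a_2+Ct_*\sqrt{kh}\le Ckt_*^2\,k^{-1/14}.$$

Fourier inversion gives

$$\mathbb P(F(g)=F(g')=0)\le\frac2{\pi v\sqrt{1-\rho_R^2}}+k^{-1-1/15}.$$

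The same computation in one variable, with $R=0$, gives $p=(1+O(k^{-1/15}))\sqrt{2/(\pi v)}$. $\square$

### B.3 The three ranges of overlap

*Proof of Lemma 4.5.* Put $A=8/\varepsilon$.

*Large overlap: $\Lambda>A\ln\ln k$.* Let $\gamma=\varepsilon/4$, and let $\delta^2$ be the $\lceil\gamma m\rceil$-th largest eigenvalue of $\mathrm{Id}-R$. Then $\Lambda\ge(1-\gamma)\ln\frac1{2\delta^2}$. Fourier inversion in $g'$, the Cauchy–Schwarz inequality and Lemma B.1 give $p^2\Gamma(R)\le t_*p+Ck^{-2}$. So $\Gamma(R)\le C\sqrt{\ln k/\delta}$, and

$$\ln\Gamma(R)\le C+\tfrac12\ln\ln k+\frac\Lambda{4(1-\gamma)}\le\frac{1+\varepsilon}4\Lambda.$$

*Moderate overlap: $k^{-1/20}\le\Lambda\le A\ln\ln k$.* At least half of the $r_i$ satisfy $1-r_i^2\ge e^{-2\Lambda}$, so Lemma B.2 applies. Together with (10), it gives $\ln\Gamma(R)\le\Lambda/4+Ck^{-1/15}$, which suffices.

*Small overlap: $0<\Lambda<k^{-1/20}$.* Here the additive error in Lemma B.2 may be too large. We pack many permuted copies of $R$ below a single operator, and share the error among them. Put

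$$\kappa=\mathrm{tr}(R^2)/m\le\Lambda,\qquad s=(\ln k)^{-2},\qquad q=\lfloor s^5/\kappa\rfloor.$$

Let $R_1,\dots,R_q$ be conjugates of $R$ by independent random permutations. Split $R_l=R_l^++R_l^-$ according to whether the eigenvalues exceed $s$. The operators $B_l=(R_l^+)^2+s^{-2}(R_l^-)^2$ lie between $0$ and $\mathrm{Id}$. By irreducibility, $\mathbb E\sum B_l\preceq q\kappa s^{-2}\mathrm{Id}\preceq\mathrm{Id}$. By the matrix Chernoff inequality (Tropp, 2012), we can fix permutations with $\|\sum B_l\|\le C\ln k$.

Let $\Pi$ project onto the sum of the ranges of the $R_l^+$. Its rank is at most $q\kappa m/s^2\le s^3m$. Put $R_*=\Pi+s(\mathrm{Id}-\Pi)$, so that $R_l\preceq R_*$ for all $l$. By (10), $\rho_{R_*}\le2s^3$, and Lemma B.2 gives $\Gamma(R_*)-1\le Cs^6$.

Consider the operators

$$T_l=R_*^{-1/2}R_lR_*^{-1/2}=R_l^++R_*^{-1/2}R_l^-R_*^{-1/2}.$$

They lie between $0$ and $\mathrm{Id}$, and $\|\sum T_l^2\|\le4\|\sum B_l\|$. Since $T\otimes T\preceq\frac12(T^2\otimes\mathrm{Id}+\mathrm{Id}\otimes T^2)$, we have $\|\sum_lT_l^{\otimes j}\|\le C\ln k$ for every $j\ge2$. Equivalently, $\sum_lR_l^{\otimes j}\preceq C\ln k\cdot R_*^{\otimes j}$.

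Now $\Gamma(R_l)=\Gamma(R)$ and $f_1=0$, so (9) gives

$$q\,(\Gamma(R)-1)\le C\ln k\,(\Gamma(R_*)-1)\le Cs^6\ln k.$$

Therefore $\Gamma(R)-1\le C\kappa/\ln k\le\Lambda/4$. This completes the proof of (5).

Finally, suppose that $\|R\|\le1/2$. Since $f_1=f_2=f_3=0$, (9) and (5) give

$$\Gamma(R)-1\le(2\|R\|)^4\,\Gamma(\mathrm{Id}/2)\le C\|R\|^4.\qquad\square$$
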